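\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{boxedminipage}
\usepackage{fullpage}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning Any Rational Agent's Budget Share from Polylogarithmically Many Observations under Strongly Log-Concave Log Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of predicting the fraction of its budget that a rational agent spends on a given good, or category of goods, as a function of the budget and of all $n$ prices. We assume nothing about the form of the utility function. We assume instead that the log prices and the log budget are drawn from an unknown strongly log-concave distribution with bounded spread in each coordinate, and that the budget and the price level of the category each have some variation of their own. The correlations among prices are otherwise unrestricted. For every fixed mean squared error, we show that the budget share is approximated by a polynomial of constant degree in the log budget and only $\mathrm{polylog}(n)$ log prices, which can be found by sampling goods in proportion to spending. This gives an algorithm that learns a predictor of the share from $\mathrm{polylog}(n)$ observations in time $n\cdot\mathrm{polylog}(n)$. The power of the logarithm depends on the error, and we show that this is unavoidable, even for log-normal prices and concave utilities.
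\end{abstract}

\section{Introduction}

Suppose that a retailer wants to forecast how much of a customer's budget will go to one brand. The answer may depend on the price of every other product in the market. There are very many products, their prices move together in complicated ways, and the retailer has far fewer receipts than there are products. If all the retailer knows about the customer is that she is rational, is a forecast possible?

The literature on learning from revealed preference gives little reason to think so. Beigman and Vohra \cite{BV06} showed that no finite sample suffices to learn the demand of a general rational agent under every price distribution. Zadimoghaddam and Roth \cite{ZR12}, who first asked for efficient algorithms, therefore restricted the utility function to be linear or additively separable. Even linear utilities need a number of observations that grows linearly with the number of goods \cite{ZR12,BDMUV14}. Applied demand analysis makes a similar compromise: it assumes that the prices of other goods act through a few aggregates, or that only a few of them matter.

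We show that, for a broad family of correlated price distributions, an approximate form of this last assumption \emph{follows from rationality}. Whatever the agent's preferences are, the prices of a small random sample of the goods it buys nearly determine its budget share for the brand. As a result, the share can be learned from a number of observations that is polylogarithmic in the number of goods.

\subsection{Our Results}

Let $C$ be a set of goods, possibly a single one, and let $s_C$ be the fraction of the budget spent on $C$. We require only that the agent satisfy a weak form of the weak axiom of revealed preference. Every utility maximizer who breaks ties in favor of cheaper bundles qualifies. The utility function need not be separable, concave, continuous or efficiently computable, and the goods may be indivisible.

We make two assumptions on the vector of log prices and log budget (Definition~\ref{def:regular}). First, it is strongly log-concave, with spread at most $\tau$ in each coordinate. This allows log-normal prices with any correlation matrix, also after reweighting by a log-concave function or conditioning on a convex set. Second, the budget and the common price level of $C$ each vary on their own at scale $\sigma$. The learner knows $\tau$ and $\sigma$, and nothing else about the distribution. For a target mean squared error $\epsilon$ we prove the following, with $K=\mathrm{poly}(\tau/(\sigma\epsilon))$ independent of $n$.

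\begin{enumerate}
\item \textbf{A few prices suffice} (Theorem~\ref{thm:junta}). Sample $(\log n)^K$ goods with probabilities given by their average budget shares. With probability $1-\epsilon$, the share $s_C$ is approximated to error $\epsilon$ by a polynomial of degree at most $K$ in their log prices and the log budget.
\item \textbf{Every rational agent is learnable} (Theorem~\ref{thm:learn}). The share $s_C$ can be learned to error $\epsilon$ from $(\log n)^K$ observations, in time $n(\log n)^K$.
\item \textbf{The form of the bound is right} (Theorems~\ref{thm:lowerlog} and~\ref{thm:lowertail}). No fixed power of $\log n$ suffices for every $\epsilon$, even for log-normal prices and concave utilities. If strong log-concavity is weakened to log-concavity, then $n$ observations are needed at constant error, even for linear utilities.
\end{enumerate}

Our guarantee is of a different kind from those of \cite{ZR12,BDMUV14}. Those papers allow every distribution, predict the whole bundle, and output a utility function. We restrict the distribution, predict a budget share with additive error, and output a predictor that need not come from a utility function. The guarantee is therefore informative for goods or categories that take a non-negligible part of the budget. In exchange, all structural assumptions on preferences disappear, and the dependence on $n$ drops from polynomial to polylogarithmic. The exponent $K$ is large, and we have not tried to optimize it.

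The proof has an economic half and an analytic half. Rationality makes $s_C$ close to a function that is insensitive to price changes that cost the agent little (Section~\ref{sec:stable}). Strong log-concavity lets us express the part of $s_C$ that the sampled prices fail to explain through a polynomial vector field of price changes, and the sampling ensures that these changes cost the agent little (Section~\ref{sec:poly}). Along the way we prove a dimension-free polynomial approximation inequality for all strongly log-concave measures (Lemmas~\ref{lem:heat} and~\ref{lem:jackson}).

\subsection{Related Work}

Revealed preference theory goes back to Samuelson \cite{Sam38} and Afriat \cite{Afr67}. Beigman and Vohra \cite{BV06} cast it as a learning problem. Besides their impossibility result, they give a sample bound under a Lipschitz condition on demand, which grows exponentially with $n$. Balcan et al.\ \cite{BDMUV14} sharpened the bounds of \cite{ZR12} for linear utilities and treated further parametric families. Crawford and Tian \cite{CT26} study the empirical content of revealed preference with many goods, and report that a log-normal distribution approximates the normalized prices in their scanner data well.

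Economists have long sought conditions under which most prices can be ignored or aggregated. Lewbel's generalized composite commodity theorem \cite{Lew96} assumes that relative prices within given groups are independent of the group price indices and of income. Fally and Ligon \cite{FL25} characterize the preferences whose cross-price effects pass exactly through a few aggregators. Chernozhukov, Hausman and Newey \cite{CHN19} estimate demand with many prices under sparsity assumptions. Theorem~\ref{thm:junta} needs no grouping of the other goods and no condition on preferences beyond the weak axiom.

Several of our tools have older sources. Lemma~\ref{lem:pivot} is a robust form of the compensated law of demand \cite[Section 2.F]{MWG95}. Learning through low-degree approximation is due to Linial, Mansour and Nisan \cite{LMN93}. Approximation by functions of few coordinates is known under product measures from the work of Friedgut \cite{Fri98} and, for $\ell_\infty$-Lipschitz functions, of Austin \cite{Aus16}. Our sampling step resembles the row sampling of Frieze, Kannan and Vempala \cite{FKV04}. Bizeul and Klartag \cite{BK25} study the learning of Lipschitz functions under log-concave measures in terms of polynomial approximation rates. The heat flow computation in Lemma~\ref{lem:heat} is that of Klartag and Putterman \cite{KP23}. We keep its curvature term, and combine it with the behavior of the flow at large times.

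\section{Preliminaries}

There are $n\ge4$ goods, and $\log$ denotes the logarithm to base $2$. An \emph{example} consists of prices $p\in(0,\infty)^n$ and a budget $B>0$. An \emph{agent} is a Borel map that assigns to each example a bundle $x\in\bR_+^n$ with $p\cdot x\le B$. An \emph{observation} is a triple $(p,B,x)$.

\begin{definition}\label{def:rational}
Write $c=B-p\cdot x$ for the unspent money. An agent is \emph{rational} if it has no two observations $(p,B,x)$ and $(p',B',x')$ with
\[
p\cdot x'+c'<B\qquad\text{and}\qquad p'\cdot x+c<B'.
\]
\end{definition}

\begin{remark}
Suppose that the agent buys a cheapest bundle among the affordable maximizers of a function $v:X\to\bR$, for some set $X\subseteq\bR_+^n$ such as $[0,1]^n$ or $\{0,1\}^n$. Then it is rational. Indeed, the two inequalities make both bundles affordable, and hence optimal, in both examples. So $p\cdot x\le p\cdot x'$ and $p'\cdot x'\le p'\cdot x$. But adding the two inequalities gives $p\cdot x'+p'\cdot x<p\cdot x+p'\cdot x'$.
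\end{remark}

We identify an example with the vector $y=(y_0,\dots,y_n)=(\ln B,\ln p_1,\dots,\ln p_n)$, drawn from a distribution $\cD$. The \emph{share} of good $j$ is $s_j(y)=p_jx_j/B$, and $\mu_j=\E s_j(y)$. For a \emph{category} $C\subseteq[n]$ we put $s_C=\sum_{j\in C}s_j$. We write $\one_C\in\bR^{n+1}$ for the indicator vector of $C$, and $e_0$ for the unit vector of the budget coordinate.

A random vector $z\in\bR^N$ is \emph{strongly log-concave} if it has density $\exp(-|z|^2/2-V(z))$ for a convex function $V:\bR^N\to\bR\cup\{\infty\}$. Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm for matrices. We reserve $\|\cdot\|$ for the $L^2$ norm of a random scalar or vector.

\begin{definition}\label{def:regular}
Let $0<\sigma\le1\le\tau$. The distribution $\cD$ is \emph{$(\tau,\sigma)$-regular for $C$} if:
\begin{enumerate}
\item[(i)] For some $N$ there are a strongly log-concave $z\in\bR^N$, numbers $\bar y_j$, and vectors $u_j$ with $|u_j|\le\tau$, such that $y_j=\bar y_j+\ip{u_j}{z}$ for $j=0,\dots,n$.
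\item[(ii)] For every $t\in\bR$, the laws of $y+te_0$ and of $y+t\one_C$ are within total variation distance $|t|/\sigma$ of $\cD$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (i) holds for every density proportional to $\exp(-\frac12y^\top\Sigma^{-1}y-V(y))$ with $V$ convex and $\Sigma_{jj}\le\tau^2$. It places no bound on the condition number of $\Sigma$, or on the number of common factors. Condition (ii) concerns only two directions. It holds if $y_0$ contains an independent $N(0,\sigma^2)$ shock and the log prices in $C$ share another, such as a promotion on the whole brand. For Gaussian $y$ and $C=\{i\}$, it is enough that $y_0$ and $y_i$ each have conditional standard deviation at least $\sigma$ given the other coordinates.
\end{remark}

\begin{definition}
An algorithm \emph{$\epsilon$-learns $s_C$ from $m$ observations} if, given $m$ observations whose examples are drawn independently from $\cD$, it outputs a function $\hat s$ with $\E(\hat s(y)-s_C(y))^2\le\epsilon$. The expectation is over the observations, the coins of the algorithm, and a new example $y\sim\cD$.
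\end{definition}

Running times count arithmetic operations on real numbers. We use four known facts.

\begin{enumerate}
\item[(F1)] \cite{BL76} The orthogonal projection of a strongly log-concave vector onto a subspace is strongly log-concave there. If $z$ has density $\exp(-\frac12z^\top Dz-V(z))$, with $D$ positive definite and $V$ convex, then $\Var H(z)\le\E\ip{D^{-1}\nabla H}{\nabla H}$.
\item[(F2)] \cite{CW01} There is an absolute constant $c_0$ such that, if $z$ has a log-concave density, $f$ is a polynomial of degree at most $d$, and $\alpha\ge2$, then $(\E|f(z)|^\alpha)^{1/\alpha}\le(c_0\alpha)^d\|f(z)\|$.
\item[(F3)] (See \cite{CFM04}.) Let $z$ have density $e^{-U}$ with $U:\bR^N\to\bR$ smooth and convex, and put $L=\Delta-\ip{\nabla U}{\nabla}$. For $H\in C_c^\infty$ and Lipschitz $F$ we have $\E[F\,LH]=-\E\ip{\nabla F}{\nabla H}$, and Bochner's formula
\[
\E(LH)^2=\E|\nabla^2H|^2+\E\ip{\nabla^2U\,\nabla H}{\nabla H}
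\]
holds. The functions $LH$ with $H\in C_c^\infty$ are dense among the $L^2$ functions of mean zero.
\item[(F4)] \cite[Theorem 11.3]{GKKW02} Given $m$ i.i.d.\ examples with labels in $[0,1]$ and regression function $f$, let $\hat f$ be a least squares fit in a fixed linear space $\mathcal F$, clipped to $[0,1]$. Then $\E\|\hat f-f\|^2\le8\dist(f,\mathcal F)^2+O(\dim\mathcal F\cdot(1+\log m)/m)$.
\end{enumerate}

\section{Price Sampling Algorithm: Learning an Arbitrary Rational Agent}\label{sec:alg}

The algorithm appears in Figure~\ref{fig:alg}. It picks a random dollar from each of a few receipts, and records the good on which that dollar was spent. From then on it ignores the prices of all other goods.

\begin{figure}[h]
\begin{boxedminipage}{\textwidth}
\noindent\textbf{PriceSampleLearn}$(C,k,d,m)$:\newline
\textbf{Training Phase:}
\begin{enumerate}
\item \textbf{For} $i=1,\dots,k$: draw an observation $(p,B,x)$. \textbf{Let} $J_i=j$ with probability $p_jx_j/B$ for each $j\in[n]$, and $J_i=0$ with the remaining probability.
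\item \textbf{Draw} $m$ further observations, and compute the share $s_C$ in each.
\item \textbf{Let} $P$ be a least squares fit to these shares among the polynomials of degree at most $d$ in $(y_0,y_{J_1},\dots,y_{J_k})$.
\end{enumerate}
\textbf{Prediction Phase:}
\begin{enumerate}
\item On a new example $y$, output $P(y_0,y_{J_1},\dots,y_{J_k})$ clipped to $[0,1]$.
\end{enumerate}
\end{boxedminipage}
\caption{The Price Sampling Algorithm. The parameters $k,d,m$ depend only on $n,\tau,\sigma,\epsilon$.}\label{fig:alg}
\end{figure}

For a subspace $W\subseteq\bR^N$, let $\Pi_W$ be the orthogonal projection onto $W$, and let $\cP_d(W)$ be the space of polynomials of degree at most $d$ in $\Pi_Wz$. The main lemma says that $W$ explains $s_C$ as soon as no direction orthogonal to $W$ moves the price of a typical purchase by much. We prove it in Sections~\ref{sec:stable} and~\ref{sec:poly}. Throughout, $\epsilon\in(0,1/2)$.

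\begin{lemma}\label{lem:main}
There are $d,K_0\le\mathrm{poly}(\tau/(\sigma\epsilon))$, depending only on $\tau,\sigma,\epsilon$, such that the following holds with $\kappa=(\log n)^{-K_0}$. Let the agent be rational, and let $\cD$ be $(\tau,\sigma)$-regular for $C$. If a subspace $W$ contains $u_0$ and satisfies
\begin{equation}\label{eq:W}
\sum_{j=1}^n\mu_j\ip{u_j}{w}^2\le\kappa|w|^2\qquad\text{for all }w\in W^\perp,
\end{equation}
then $\dist(s_C,\cP_d(W))^2\le\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:junta}
Let the agent be rational, and let $\cD$ be $(\tau,\sigma)$-regular for $C$. Take $d$ and $\kappa$ from Lemma~\ref{lem:main}, and run Step 1 with
\[
k=\lceil\tau^4/(\kappa^2\epsilon)\rceil\le(\log n)^{\mathrm{poly}(\tau/(\sigma\epsilon))}.
\]
With probability at least $1-\epsilon$, there is a polynomial $P$ of degree at most $d$ such that
\[
\E_{y\sim\cD}\big(s_C(y)-P(y_0,y_{J_1},\dots,y_{J_k})\big)^2\le\epsilon .
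\]
\end{theorem}

\begin{proof}
The indices $J_i$ are independent, and $\Pr[J_i=j]=\mu_j$ for $j\ge1$. Put $S=\E\,u_{J_1}u_{J_1}^\top$ and $\hat S=\frac1k\sum_iu_{J_i}u_{J_i}^\top$. Then $\E|S-\hat S|^2\le\tau^4/k$, so $|S-\hat S|\le\kappa$ with probability at least $1-\epsilon$. Let $W$ be the span of $u_0,u_{J_1},\dots,u_{J_k}$. For $w\in W^\perp$ we have $\hat Sw=0$, so on this event
\[
\sum_{j=1}^n\mu_j\ip{u_j}{w}^2=w^\top(S-\hat S)w\le\kappa|w|^2 .
\]
Thus Lemma~\ref{lem:main} applies. Finally, $\Pi_Wz$ is an affine function of $(y_0,y_{J_1},\dots,y_{J_k})$.
\end{proof}

The event in this proof does not involve $C$. One sample of goods therefore serves all categories for which $\cD$ is $(\tau,\sigma)$-regular.

\begin{theorem}\label{thm:learn}
There is $K\le\mathrm{poly}(\tau/(\sigma\epsilon))$ such that, for every rational agent and every distribution that is $(\tau,\sigma)$-regular for $C$, PriceSampleLearn $\epsilon$-learns $s_C$ from at most $(\log n)^K$ observations. Training takes time $n(\log n)^K$, and a prediction takes time $(\log n)^K$.
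\end{theorem}

\begin{proof}
Choose $k$ and $d$ by Theorem~\ref{thm:junta}, with $\epsilon'=\epsilon/17$ in place of $\epsilon$. The polynomials in Step 3 form a space of dimension at most $D=(k+2)^d$. Its squared distance from $s_C$ is always at most $1$, so the expected squared distance is at most $2\epsilon'$. Apply (F4) conditionally on Step 1, with $m=O((D/\epsilon)\log(D/\epsilon))$. The error is at most $16\epsilon'+\epsilon'=\epsilon$. Reading an observation takes time $O(n)$, and the remaining work is polynomial in $D$ and $m$.
\end{proof}

\section{Stability of Rational Demand}\label{sec:stable}

Rationality and condition (ii) enter the upper bound only through this section. Fix radii $r_0,\dots,r_n>0$. We consider perturbations that move each $y_j$ by at most $r_j$, and accordingly define the norm $|\delta|_r=\max_j|\delta_j|/r_j$. The agent's \emph{exposure} at $y$ is
\[
\omega(y)=r_0+\sum_{j=1}^ns_j(y)(e^{r_j}-1).
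\]
It bounds the fraction of the budget that such a perturbation can cost an agent who keeps its bundle. A good on which the agent spends little can have a large radius without much effect on $\omega$.

Next we define a compensated price cut. For $a\in(0,1)$ and $t\ge0$, put $Q=1-a+ae^{-t}$ and
\[
\phi_t(y,a)=\big(y-t\one_C+(\ln Q)e_0,\ ae^{-t}/Q\big).
\]
This map lowers the log prices in $C$ by $t$, and lowers the budget so that a bundle with share $a$ on $C$ remains exactly affordable. The second coordinate is the new share of that bundle. Each $\phi_t$ is a diffeomorphism of $\bR^{n+1}\times(0,1)$, and $\phi_t\circ\phi_{t'}=\phi_{t+t'}$.

\begin{lemma}\label{lem:pivot}
Let the agent be rational, let $(y',a')=\phi_t(y,a)$, and let $|\tilde y-y|_r\le1$. If $s_C(\tilde y)\ge a+\gamma$ and $s_C(y')\le a'-\gamma$, then
\[
\max\{\omega(\tilde y),\omega(y')\}\ge\gamma(1-e^{-t}).
\]
\end{lemma}

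\begin{proof}
Measure money in units of the budget at $\tilde y$. At the prices of $y'$, the bundle and unspent money of $\tilde y$ cost at most
\[
1-s_C(\tilde y)(1-e^{-t})+\sum_js_j(\tilde y)(e^{r_j}-1).
\]
The budget at $y'$ is at least $e^{-r_0}Q\ge1-a(1-e^{-t})-r_0$. So cost minus budget is at most $\omega(\tilde y)-\gamma(1-e^{-t})$.

Now measure money in units of the budget at $y'$. At the prices of $\tilde y$, the bundle and unspent money of $y'$ cost at most
\[
1+s_C(y')(e^t-1)+e^t\sum_js_j(y')(e^{r_j}-1).
\]
Since $1/Q=1+a'(e^t-1)\le e^t$, the budget at $\tilde y$ is at least $e^{-r_0}/Q\ge1+a'(e^t-1)-e^tr_0$. So cost minus budget is at most $e^t\big(\omega(y')-\gamma(1-e^{-t})\big)$.

By Definition~\ref{def:rational}, the two differences cannot both be negative.
\end{proof}

\begin{lemma}\label{lem:stable}
Let the agent be rational, let $\cD$ satisfy condition (ii), and let $0<\gamma\le1/2$. If $\E\,\omega(y)\le\sigma\gamma^3$, then there is a function $F:\bR^{n+1}\to[0,1]$, $1$-Lipschitz with respect to $|\cdot|_r$, such that $\E|F-s_C|\le9\gamma$.
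\end{lemma}

\begin{proof}
Call a point $y$ \emph{light} if $\omega(y)\le\sigma\gamma^2$. By Markov's inequality, $y\sim\cD$ is light with probability at least $1-\gamma$. Define
\[
F(y)=\max\Big\{0,\ \sup_{\tilde y\text{ light}}\big(s_C(\tilde y)-|\tilde y-y|_r\big)\Big\}.
\]
This function is $1$-Lipschitz, takes values in $[0,1]$, and is at least $s_C$ at light points. Let $\nu$ be the product of $\cD$ and Lebesgue measure on $(0,1)$, and let
\[
Z=\{(y,a):\ y\text{ is light and }s_C(y)+\gamma<a<F(y)-\gamma\}.
\]
Then
\begin{equation}\label{eq:Z}
\E|F-s_C|\le\Pr[y\text{ is not light}]+2\gamma+\nu(Z).
\end{equation}

Put $t_0=2\sigma\gamma\le1$. We claim that $\phi_t(Z)$ is disjoint from $Z$ for all $t\ge t_0$. Suppose that both $(y,a)$ and $(y',a')=\phi_t(y,a)$ lie in $Z$. Since $F(y)>a+\gamma$, there is a light $\tilde y$ with $|\tilde y-y|_r\le1$ and $s_C(\tilde y)>a+\gamma$. Also $y'$ is light, and $s_C(y')<a'-\gamma$. Lemma~\ref{lem:pivot} gives $1-e^{-t}\le\sigma\gamma$. This is false, because $1-e^{-t_0}>t_0/2$.

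Let $G=\bigcup_{i\ge0}\phi_{it_0}(Z)$. By the claim, $Z$ and $\phi_{t_0}(G)$ are disjoint subsets of $G$. On the other hand, $\phi_{t_0}$ cannot decrease the measure of a set by much. For fixed $a$ it translates $y$ by $-t_0\one_C+(\ln Q)e_0$, where $|\ln Q|\le t_0$. By condition (ii), this changes the probability of any set by at most $2t_0/\sigma$. In the coordinate $a$, its derivative is $e^{-t_0}/Q^2\ge e^{-t_0}$. Hence $\nu(\phi_{t_0}(G))\ge e^{-t_0}\nu(G)-2t_0/\sigma$, and
\[
\nu(Z)\le\nu(G)-\nu(\phi_{t_0}(G))\le t_0+2t_0/\sigma\le6\gamma .
\]
Substituting in \eqref{eq:Z} completes the proof.
\end{proof}

\begin{remark}[Populations]
Suppose that each observation comes from a new agent, drawn independently of $y$ from a countable population of rational agents. Let $s_j$ now denote the population's mean share. Lemma~\ref{lem:stable} still holds: construct $F$ for each agent, average these functions, and average \eqref{eq:Z}, applying Markov's inequality to the agent and $y$ jointly. Moreover, Step 1 still picks good $j$ with probability $\mu_j$, and (F4) allows noisy labels. So Theorems~\ref{thm:junta} and~\ref{thm:learn} hold for the mean share of any such population, with the same bounds.
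\end{remark}

\section{Approximation by Polynomials in a Few Prices}\label{sec:poly}

In this section $z\in\bR^N$ is strongly log-concave, and norms and distances of functions are taken in $L^2$ of its law. If $z$ is a standard Gaussian, the Hermite expansion shows that noise erases any function that is orthogonal to the polynomials of low degree. The next lemma shows that the same bound holds for every strongly log-concave vector. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:heat}
Let $g$ be a standard Gaussian vector independent of $z$. If $f\in L^2$ is orthogonal to all polynomials of degree at most $d$, then for every $t>0$,
\[
\big\|\E[f(z)\mid z+\sqrt t\,g]\big\|^2\le(1+t)^{-(d+1)}\|f\|^2 .
\]
\end{lemma}

For a subspace $W$ and $0<\lambda<1$, define the energy
\[
\cE_{W,\lambda}(H)=\E|\Pi_{W^\perp}\nabla H|^2+\lambda\,\E|\Pi_W\nabla H|^2 .
\]
By (F1), we have $\lambda\Var H\le\cE_{W,\lambda}(H)$.

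\begin{lemma}\label{lem:jackson}
If $d\ge(2/\lambda)\ln(1/\lambda)$, then $\dist(H,\cP_d(W))^2\le4\,\cE_{W,\lambda}(H)$ for every $H\in C_c^\infty$.
\end{lemma}

\begin{proof}
Write $\cE=\cE_{W,\lambda}(H)$, and subtract from $H$ its mean. Let $\xi=\Pi_Wz+\sqrt\lambda\,g$, where $g$ is an independent standard Gaussian in $W$. Put $\eta(\xi)=\E[H\mid\xi]$ and $h=\E[\eta(\xi)\mid z]$. Note that $h$ is a function of $\Pi_Wz$.

Given $\xi$, the law of $z$ has the form in (F1) with $D=I+\Pi_W/\lambda$. Together with Jensen's inequality, this gives
\[
\|H-h\|^2\le\|H-\eta(\xi)\|^2=\E\Var(H\mid\xi)\le\cE .
\]
Let $f$ be any function of $\Pi_Wz$ that is orthogonal to $\cP_d(W)$ and has $\|f\|=1$. Since $\Pi_Wz$ is strongly log-concave, Lemma~\ref{lem:heat} gives
\[
\E[fh]=\E\big[\eta(\xi)\,\E[f\mid\xi]\big]\le(1+\lambda)^{-d/2}\|H\|\le\sqrt\lambda\,\|H\|\le\sqrt{\cE}.
\]
So $\dist(h,\cP_d(W))\le\sqrt\cE$, and the triangle inequality finishes the proof.
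\end{proof}

We now turn to the residual $R$ that remains after the best fit from $\cP_d(W)$. The next lemma shows that a Lipschitz function can correlate with $R$ only by varying along a certain polynomial vector field, which is orthogonal to $W$.

\begin{lemma}\label{lem:field}
Suppose that the density of $z$ is smooth and positive. Let $0<\lambda\le1/4$ and $d\ge(2/\lambda^2)\ln(1/\lambda^2)$. Let $R$ be orthogonal to $\cP_d(W)$, with $\|R\|\le1/2$. Then there is a polynomial map $q:\bR^N\to W^\perp$ of degree at most $d$, with $\|q\|\le2$, such that every $\Lambda$-Lipschitz function $F:\bR^N\to[0,1]$ satisfies
\[
\E[FR]\le\E\ip{\nabla F}{q}+\sqrt\lambda\,(1+4\Lambda).
\]
\end{lemma}

\begin{proof}
Write the density as $e^{-U}$. Put $M=\Pi_{W^\perp}+\lambda\Pi_W$ and $L_MH=\operatorname{div}(M\nabla H)-\ip{\nabla U}{M\nabla H}$. In the variable $M^{-1/2}z$, this is the operator $L$ of (F3). Since $R$ has mean zero, there is $H\in C_c^\infty$ with $\|R+L_MH\|\le\sqrt\lambda$.

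Let $\cE=\cE_{W,\lambda}(H)=-\E[H\,L_MH]$. The function $R+L_MH$ has mean zero, so by Lemma~\ref{lem:jackson},
\[
\cE\le\E[HR]+\sqrt{\lambda\Var H}\le\tfrac12\dist(H,\cP_d(W))+\sqrt\cE\le2\sqrt\cE .
\]
Thus $\cE\le4$. Split $M\nabla H$ into $A=\Pi_{W^\perp}\nabla H$ and $A'=\lambda\Pi_W\nabla H$. Then $\|A\|\le2$ and $\|A'\|\le2\sqrt\lambda$.

By Bochner's formula and the convexity of $U$,
\[
\lambda\,\E|\nabla A|^2\le\E\big|M^{1/2}\nabla^2H\,M^{1/2}\big|^2\le\|L_MH\|^2\le1 .
\]
Let $q$ be the coordinatewise $L^2$ projection of $A$ onto the polynomials of degree at most $d$ in $z$. It takes values in $W^\perp$, and $\|q\|\le2$. Apply Lemma~\ref{lem:jackson} to each coordinate of $A$, with $\bR^N$ in place of $W$ and $\lambda^2$ in place of $\lambda$. Summing over the coordinates gives $\|A-q\|^2\le4\lambda^2\,\E|\nabla A|^2\le4\lambda$. Hence $\|M\nabla H-q\|\le4\sqrt\lambda$, and
\[
\E[FR]\le-\E[F\,L_MH]+\sqrt\lambda=\E\ip{\nabla F}{M\nabla H}+\sqrt\lambda\le\E\ip{\nabla F}{q}+\sqrt\lambda\,(1+4\Lambda).\qedhere
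\]
\end{proof}

We can now prove the main lemma. Condition \eqref{eq:W} says that the goods whose prices move noticeably along $q$ account for almost none of the agent's spending. We give these goods a large radius in Lemma~\ref{lem:stable}. Because $q$ is a polynomial, the movements of the remaining prices are small simultaneously, up to a polylogarithmic factor.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Assume first that the density of $z$ is smooth and positive. By (F2) with $\alpha=\log n$, there is an absolute constant $c_1\ge1$ such that any $n$ or fewer polynomials $f_j$ of degree at most $d$, where $d\ge1$, satisfy
\begin{equation}\label{eq:max}
\E\max_j|f_j|\le\Big(\sum_j\E|f_j|^\alpha\Big)^{1/\alpha}\le(c_1\log n)^d\max_j\|f_j\| .
\end{equation}
Choose, in this order,
\[
\gamma=\frac{\epsilon}{17},\quad r_0=\frac{\sigma\gamma^3}{6},\quad\lambda=\Big(\frac{\gamma r_0}{5\tau}\Big)^2,\quad d=\Big\lceil\frac{2}{\lambda^2}\ln\frac1{\lambda^2}\Big\rceil,\quad b=\frac{\gamma r_0}{(c_1\log n)^d}.
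\]
Then $d\le\mathrm{poly}(\tau/(\sigma\epsilon))$. Since $\log n\ge2$, we can choose $K_0\le\mathrm{poly}(\tau/(\sigma\epsilon))$ so that $\kappa\le\frac12r_0b^2e^{-\tau/\gamma}$ for all $n$.

Let $R$ be $s_C$ minus its projection onto $\cP_d(W)$. Then $\|R\|\le\|s_C-\frac12\|\le\frac12$. Take $q$ from Lemma~\ref{lem:field}, and define
\[
T=\{j\in[n]:\ \|\ip{u_j}{q}\|>b\}.
\]
Since $q$ takes values in $W^\perp$, condition \eqref{eq:W} gives
\[
\sum_{j\in T}\mu_j\le\frac1{b^2}\,\E\sum_j\mu_j\ip{u_j}{q}^2\le\frac{4\kappa}{b^2}\le2r_0e^{-\tau/\gamma}.
\]
Set $r_j=\tau/\gamma$ for $j\in T$, and $r_j=r_0$ for the other goods. The expected exposure is at most $r_0+(e^{r_0}-1)+2r_0\le\sigma\gamma^3$. So Lemma~\ref{lem:stable} provides a function $F$ with $\|F-s_C\|^2\le\E|F-s_C|\le9\gamma$.

Regard $F$ as a function of $z$. It is $(\tau/r_0)$-Lipschitz, and wherever it is differentiable,
\[
\ip{\nabla F}{w}\le\max_{0\le j\le n}\frac{|\ip{u_j}{w}|}{r_j}\qquad\text{for all }w\in\bR^N .
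\]
We have $\ip{u_0}{q}=0$, because $u_0\in W$. Hence, by \eqref{eq:max},
\[
\E\ip{\nabla F}{q}\le\gamma\,\E|q|+\frac1{r_0}\,\E\max_{j\in[n]\setminus T}|\ip{u_j}{q}|\le2\gamma+\gamma .
\]
Also $\sqrt\lambda\,(1+4\tau/r_0)\le\gamma$. So Lemma~\ref{lem:field} gives $\E[FR]\le4\gamma$, and
\[
\|R\|^2=\E[s_CR]\le\|s_C-F\|\,\|R\|+4\gamma\le\tfrac12\|R\|^2+\tfrac92\gamma+4\gamma .
\]
Therefore $\|R\|^2\le17\gamma=\epsilon$.

For a general $z$, replace $z$ by $z+\sqrt t\,g$, where $g$ is an independent standard Gaussian and $0<t\le1$. The vector $(z+\sqrt t\,g)/\sqrt{1+t}$ has a smooth positive density. It is strongly log-concave by (F1), since it is an orthogonal projection of $(z,g)$. Adding independent noise preserves condition (ii), so the new distribution of examples is $(2\tau,\sigma)$-regular. As $t\to0$, the law of $z+\sqrt t\,g$ converges to that of $z$ in total variation, and each of its moments stays bounded. In particular, \eqref{eq:W} holds with $2\kappa$ for small $t$. We take $d$ from the smooth case with $2\tau$ in place of $\tau$, and increase the corresponding $K_0$ by one. The conclusion then holds for all small $t$.

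Finally, $\dist(s_C,\cP_d(W))^2$ is a continuous function of $\E s_C^2$, of the correlations of $s_C$ with a basis of $\cP_d(W)$, and of the nonsingular Gram matrix of that basis. All of these converge as $t\to0$, so the conclusion passes to the limit.
\end{proof}

\section{Lower Bounds}

One might hope to remove the dependence on $n$ from Theorem~\ref{thm:learn}, or to reduce it to a single factor of $\log n$. Neither is possible. The reason is that $n$ correlated prices can encode all directions in a space of $\Theta(\log n)$ common factors, and a rational agent can respond to a random polynomial in these factors. Both theorems below use the consumption set $\bR_+^n$, and are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:lowerlog}
For every integer $k\ge1$ there is $\epsilon>0$ with the following property. For all large $n$ there is a Gaussian distribution $\cD$, $(1,1)$-regular for $C=\{1\}$, under which no algorithm $\epsilon$-learns $s_1$ from $(\log n)^k$ observations for all agents with monotone concave utility functions. This holds even if the algorithm knows $\cD$.
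\end{theorem}

The word ``strongly'' in condition (i) is also needed. If the prices and the budget are independent and uniform on $(0,1]$, then $y$ has a log-concave density, its coordinates have variance $1$, and condition (ii) holds for $C=\{1\}$ with $\sigma=1$. The next theorem is a version, for this distribution, of the linear lower bounds in \cite{ZR12,BDMUV14}.

\begin{theorem}\label{thm:lowertail}
If the prices and the budget are independent and uniform on $(0,1]$, then no algorithm $\frac1{50}$-learns $s_1$ from fewer than $n$ observations for all agents with linear utility functions.
\end{theorem}

\section{Discussion}

Efficient learning from revealed preference has usually relied on assumptions about the utility function, which is never observed. We have shown that, for predicting a budget share, assumptions about the prices can take their place, even when the prices are highly correlated. Several questions remain.

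\begin{enumerate}
\item What is the right exponent of $\log n$? For fixed $\tau$ and $\sigma$, it is at most polynomial in $1/\epsilon$, and it is unbounded as $\epsilon\to0$.
\item If condition (i) is weakened to log-concavity with bounded variances, do polynomially many observations suffice for each fixed $\epsilon$?
\item Can the hypothesis be taken to be a utility function, as in \cite{ZR12}, with similar sample complexity and running time?
\end{enumerate}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
We may assume that $f\ne0$ and that $f$ has at most polynomial growth. Indeed, a general $f$ is the $L^2$ limit of its bounded truncations minus their projections onto the polynomials of degree at most $d$, and conditional expectation is a contraction.

Let $\rho_t=e^{-\psi_t}$ be the density of $z+\sqrt t\,g$, and define
\[
f_t(x)=\E[f(z)\mid z+\sqrt t\,g=x],\qquad\Phi(t)=\int f_t^2\rho_t .
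\]
Then $\Phi(t)\le\|f\|^2$. Also $\Phi(t)>0$, because convolution with a Gaussian is injective.

\emph{Step 1: regularity.} Given $z+\sqrt t\,g=x$, the law of $z$ has the form in (F1) with $D=(1+1/t)I$. So its covariance matrix $\Gamma(x)$ is at most $\frac t{1+t}I$. Direct differentiation gives
\begin{equation}\label{eq:curv}
\nabla^2\psi_t=\frac It-\frac{\Gamma}{t^2}\succeq\frac{I}{1+t}.
\end{equation}
The conditional mean of $z$ has Jacobian $\Gamma/t$, so it is Lipschitz in $x$. By the variance bound in (F1), each conditional central moment is bounded uniformly in $x$. Every derivative of $f_t$ or $\psi_t$ in $(t,x)$ is a polynomial in $x$, $1/t$, and conditional expectations of functions of polynomial growth. Hence $f_t$ and all these derivatives grow at most polynomially in $x$, locally uniformly in $t>0$.

A convex function is bounded below by an affine one, so the density of $z$ is $O(e^{-|z|^2/4})$. Thus $\rho_t$ has Gaussian decay. This justifies the differentiations under the integral and the integrations by parts below, including Bochner's formula for $f_t$.

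\emph{Step 2: a monotone quantity.} Both $\rho_t$ and $f_t\rho_t$ solve the heat equation $\partial_t=\frac12\Delta$. Hence $\partial_tf_t=\Box f_t$, where $\Box=\frac12\Delta-\ip{\nabla\psi_t}{\nabla}$. It follows that
\[
(\partial_t-\Box)f_t^2=-|\nabla f_t|^2,\qquad(\partial_t-\Box)|\nabla f_t|^2=-|\nabla^2f_t|^2-2\ip{\nabla^2\psi_t\nabla f_t}{\nabla f_t}.
\]
Let $L=\Delta-\ip{\nabla\psi_t}{\nabla}$. For $G=f_t^2$ or $G=|\nabla f_t|^2$ we have $\int(LG)\rho_t=0$, and so
\[
\frac{d}{dt}\int G\rho_t=\int\big(\partial_tG+\tfrac12\Delta G\big)\rho_t=\int\big((\partial_t-\Box)G\big)\rho_t .
\]
Combining these identities with Bochner's formula gives
\[
\Phi'=-\int|\nabla f_t|^2\rho_t=\int f_t(Lf_t)\rho_t,\qquad\Phi''=\int(Lf_t)^2\rho_t+\int\ip{\nabla^2\psi_t\nabla f_t}{\nabla f_t}\rho_t .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:curv}, we get $\Phi''\ge(\Phi')^2/\Phi-\Phi'/(1+t)$. Equivalently, the function
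\[
\chi(t)=-(1+t)\,\Phi'(t)/\Phi(t)
\]
is nonincreasing.

\emph{Step 3: large times.} We show that $\Phi(t)=O(t^{-(d+1)})$ as $t\to\infty$. In this step, constants may depend on $N$, $d$, $f$ and the law of $z$. Put $\beta=t^{-1/2}$ and $Y_\beta(\xi,z)=\exp(\beta\ip{\xi}{z}-\beta^2|z|^2/2)$. The substitution $x=\sqrt t\,\xi$ gives
\[
\Phi(t)=\E_\xi\,\frac{\big(\E_z[f(z)Y_\beta(\xi,z)]\big)^2}{\E_zY_\beta(\xi,z)},
\]
where $\xi$ is a standard Gaussian vector. Let $\beta\le1/4$. By Jensen's inequality, the denominator is at least $e^{-O(1+|\xi|)}$.

Expand $Y_\beta$ in powers of $\beta$ to order $d$. The coefficients are polynomials in $z$ of degree at most $d$, so they are orthogonal to $f$. Since $\beta|\xi||z|\le(|\xi|^2+|z|^2)/8$, the remainder is at most
\[
O(\beta^{d+1})\,(1+|\xi|+|z|)^{2d+2}\,e^{(|\xi|^2+|z|^2)/8}
\]
in absolute value. So the numerator is $O(\beta^{2d+2})(1+|\xi|)^{4d+4}e^{|\xi|^2/4}$. Taking the expectation over $\xi$ proves the claim.

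\emph{Step 4: conclusion.} Suppose that $\chi(t_1)<d+1$ for some $t_1$. By Step 2, for all $t\ge t_1$,
\[
\Phi(t)\ge\Phi(t_1)\Big(\frac{1+t}{1+t_1}\Big)^{-\chi(t_1)},
\]
which contradicts Step 3. So $\chi\ge d+1$ everywhere, and $(1+t)^{d+1}\Phi(t)$ is nonincreasing. Its limit as $t\to0$ is at most $\|f\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerlog}]
Put $\ell=k+2$ and $N=\lfloor\log_5(n-1)\rfloor$. Asymptotic notation refers to $n\to\infty$ with $k$ fixed.

\emph{The prices.} The unit sphere of $\bR^N$ has a $\frac12$-net of size at most $5^N$. Let $u_2,\dots,u_n$ be unit vectors that include such a net. Their convex hull contains the ball of radius $\frac12$. Let $g\sim N(0,I_N)$, and put $y_j=\ip{u_j}{g}$ for $j\ge2$. Independently, let $y_0\sim N(0,1)$ and $y_1\sim N(-\sqrt N/16,1)$. This distribution is $(1,1)$-regular for $\{1\}$, and $y$ determines $g$.

\emph{A random convex function.} Take independent standard Gaussians $\theta_S$, one for each subset $S\subseteq[N]$ of size $\ell$. Define
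\[
P(g)=\ip{\theta}{\varphi(g)},\qquad\text{where }\ \varphi(g)_S=N^{-\ell/2}\prod_{i\in S}g_i .
\]
Consider the $\ell$-linear form with coefficients $\theta_S$ on increasing tuples of indices. At any $\ell$ unit vectors, its value is Gaussian with variance at most $1$. A union bound over a $\frac1{2\ell}$-net in each argument shows that its norm is $O(\sqrt N)$ with probability $1-o(1)$. On this event, there is a constant $c_\ell$ such that
\[
|\nabla P|\le c_\ell\quad\text{and}\quad\|\nabla^2P\|_{\mathrm{op}}\le c_\ell/\sqrt N\qquad\text{on the ball }\mathcal B=\{|g|\le2\sqrt N\}.
\]
Therefore the function
\[
h(g)=\frac{|g|^2}{16\sqrt N}+\frac{P(g)}{16c_\ell}
\]
is strictly convex on $\mathcal B$, and $|\nabla h|\le\frac12$ there.

\emph{The agent.} For $w\in\mathcal B$, let $\pi(w)$ be the probability vector on $\{2,\dots,n\}$ of least Euclidean norm with $\sum_j\pi_j(w)u_j=-\nabla h(w)$. It is a continuous function of $\nabla h(w)$. Define
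\[
c_w(p)=e^{\ip{\nabla h(w)}{w}-h(w)}\prod_{j\ge2}p_j^{\pi_j(w)},\qquad c(p)=\min\Big\{p_1,\min_{w\in\mathcal B}c_w(p)\Big\},\qquad v(x)=\inf_p\frac{p\cdot x}{c(p)} .
\]
The function $v$ is monotone and concave. At $(p,B)$, let the agent spend everything on good $1$ if $c(p)=p_1$. Otherwise let it choose the shares $\pi(w)$, for a measurably selected minimizer $w$. By the inequality of arithmetic and geometric means, its bundle satisfies $p'\cdot x\ge Bc(p')/c(p)$ for all $p'$. So $v(x)\ge B/c(p)$. Every bundle $x'$ has $v(x')\le p\cdot x'/c(p)$, so $x$ is a cheapest affordable maximizer of $v$.

If the prices come from $g\in\mathcal B$, then $\ln c_w(p)=-h(w)-\ip{\nabla h(w)}{g-w}\ge-h(g)$, with equality only at $w=g$. The observation is then determined by $y$, $P(g)$ and $\nabla P(g)$, and
\begin{equation}\label{eq:label}
s_1(y)=\one\{y_1+h(g)\le0\}.
\end{equation}

\emph{The error.} Let $m\le(\log n)^k=O(N^k)$. Since $\Pr[g\notin\mathcal B]=e^{-\Omega(N)}$, with probability $1-o(1)$ the bound on $\theta$ holds and all $m$ training examples and the test example have $g\in\mathcal B$. We may assume that predictions lie in $[0,1]$. Up to an additive $o(1)$, it is then enough to bound the error in the following experiment. The vector $\theta$ is an unconditioned Gaussian. The learner sees $y$, $P(g)$ and $\nabla P(g)$ for each training example, and must predict the right side of \eqref{eq:label} on a new one.

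Given the training examples, the learner sees only the projection of $\theta$ onto a subspace $E$ of dimension at most $m(N+1)=o(N^\ell)$. For the test point we have $\E\varphi\varphi^\top=N^{-\ell}I$, so $\E|\Pi_E\varphi|^2=o(1)$. By the law of large numbers, $|\varphi|^2\to1/\ell!$ in probability. So, given everything the learner sees, the value $P(g)$ at the test point is Gaussian, with mean tending to $0$ and variance tending to $1/\ell!$ in probability.

The remaining term $y_1+|g|^2/(16\sqrt N)$ in \eqref{eq:label} converges in law to a centered Gaussian. Hence, with probability at least some $\epsilon_1(k)>0$ for large $n$, the conditional probability of the label $1$ lies in $[\frac13,\frac23]$. In that case every prediction has conditional squared error at least $\frac29$. Averaged over $\theta$, the error is at least $\frac29\epsilon_1-o(1)$, and we may take $\epsilon=\epsilon_1/9$.
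\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowertail}]
Let $v(x)=nx_1+\sum_{j\ge2}\theta_jx_j$, where the $\theta_j$ are independent fair bits. The agent spends everything on the good with the best ratio of value to price. Call a good $j\ge2$ a \emph{rival} in an example if $p_j<p_1/n$. Almost surely, the purchase is determined by the example and the bits of its rivals. Reveal to the learner the bits of all rivals in the $m\le n-1$ training examples. An example has fewer than $\frac12$ rivals in expectation, so the expected number of revealed bits is at most $(n-1)/2$.

A new example has exactly one rival with probability
\[
\E\Big[(n-1)\frac{p_1}n\Big(1-\frac{p_1}n\Big)^{n-2}\Big]\ge\frac12\Big(1-\frac1n\Big)^{n-1}\ge\frac16 .
\]
This rival $j$ is uniform on $\{2,\dots,n\}$, so its bit is unrevealed with probability at least $\frac12$. In that case $s_1=1-\theta_j$ is a fair bit given everything the learner sees, and the conditional squared error is at least $\frac14$. Averaged over $\theta$, the error is at least $\frac1{48}>\frac1{50}$.
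\end{proof}

\end{document}
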